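# One Batch Nearly Matches Sequential Search for Maximally-valued Exemplars

Claude

*Autonomous unpublished manuscript*

In the search for short peptide substrates, each candidate has a known cost and an unknown binary label, and the goal is a positive candidate of low cost. Wang, Yang and Frazier choose a batch of $K$ tests greedily and compare it with the best batch. We compare it with the best policy that sees every label before choosing its next test. For independent labels, we prove that the ratio of expected improvements is less than $1.44$ for every $K$, and at most $1.32+1.72/K$. The best previous bound known to us is $e/(e-1)\approx1.582$. An example gives a ratio above $1.285$, so our bound is within three percent of the truth for large batches. The upper bounds hold for arbitrary independent nonnegative rewards, and one randomized batch meets them for all targets at once. For dependent labels, we find the exact worst-case advantage of policies that test only improving candidates.

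## 1. Introduction

When experiments are slow, they are run in parallel, and the experimenter gives up the chance to react. Wang, Yang and Frazier study such a problem: among exemplars with known costs, find one with a positive label and a small cost. They score a batch by its probability of improvement or its expected improvement, and show that greedy selection is within a factor $1-1/e$ of the best batch. The method was later used to discover enzyme substrates (Tallorin et al. 2018). We ask how much is lost by using one batch in the first place, and whether one batch can keep up with a sequential policy at every target cost simultaneously.

With independent labels, expected improvement is a special case of ProbeMax, in which one observes $K$ of $n$ independent random variables and keeps the largest. Asadpour and Nazerzadeh (2016) proved that adaptivity gains at most a factor $e/(e-1)$ for stochastic submodular objectives, which is tight for that class. Work devoted to ProbeMax reached the same constant with simpler policies (Gallego and Segev 2022, Epstein and Ma 2024). The batch problem and the sequential problem each have approximation schemes (Fu et al. 2018, Mehta et al. 2020, Segev and Singla 2021), but these do not compare the two optima. Jiang et al. (2018) study the cost of batching for a different objective, the number of positives found.

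The standard linear relaxation lets a sequential policy obey its budget only on average, and $e/(e-1)$ cannot be improved against it. In this paper we use the fact that the budget binds on every sample path. A fixed-point argument reduces the comparison to an inequality for the maximum of an adapted sequence. A first bound on that maximum leads to the constant $1.3415$ of the i.i.d. prophet inequality (Hill and Kertz 1982, Kertz 1986). A second bound goes below it.

Several tools are borrowed. Writing a random variable as a maximum of independent pieces is familiar from prophet inequalities (see Liu et al. 2021). We also use pipage rounding (Ageev and Sviridenko 2004) and classical majorization (Hardy et al. 1952).

## 2. Problem Formulation

We describe the laboratory decision first and then state the general problem.

### 2.1. Motivating application.

A laboratory can afford a few hundred peptide assays and wants a substrate shorter than any it knows. If it worked one assay at a time, it could test fairly long peptides until one succeeds, and then spend the remaining budget on very short, unlikely ones. A single batch must divide the budget between the two kinds in advance. We want to know how much this commitment can cost.

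### 2.2. General problem statement.

Let $E$ be a finite set of exemplars. Each $x\in E$ has a known cost $f(x)$ and a random label $y(x)\in\{0,1\}$. For $S\subseteq E$, let $f^*(S)$ be the least cost of a positive member of $S$, or $\infty$ if there is none. For a target $b$, the two criteria are

$$\mathrm{PI}_b(S)=\mathbb P(f^*(S)<b),\qquad \mathrm{EI}(S)=\mathbb E[(b-f^*(S))^+].$$

A *batch* is a set of at most $K$ exemplars chosen before any label is seen. A *policy* $\pi$ tests at most $K$ distinct exemplars, choosing each from the labels seen so far and possibly from private randomness. We define $\mathrm{PI}_b(\pi)$ and $\mathrm{EI}(\pi)$ by the same formulas, with $S$ the random set that $\pi$ tests. We assume $K\ge2$, since adaptivity is useless when $K=1$.

## 3. Statistical model

Given its parameter $\theta$, the Naive Bayes model assigns a probability $\mathbb P(y(x)=1\mid\theta)$ to each exemplar, and the labels are independent. Until Section 5.2 we assume independent labels with arbitrary known probabilities. This covers Naive Bayes, or any other classifier, with its parameters held fixed.

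Our upper bounds hold more generally. Let $X_1,\dots,X_n$ be independent nonnegative random variables with finite means. A policy observes at most $K$ of them, and $Y_\pi$ is the largest value it observes. The *adaptivity gap* $\Gamma_K$ is the least constant such that

$$\mathbb E Y_\pi\le\Gamma_K\max_{|S|\le K}\mathbb E\max_{i\in S}X_i \tag{1}$$

for all such variables and all policies. Expected improvement is the case $X_x=y(x)(b-f(x))^+$.

## 4. Optimization Algorithm

The greedy algorithm starts from $S=\emptyset$ and repeatedly adds an exemplar that maximizes $\mathrm{EI}(S\cup\{x\})$. Chade and Smith (2006) proved that when successes are independent, payoffs are known, and only the best success counts, the first $K$ greedy choices form an optimal set of size $K$. Hence the greedy batch $S_g$ satisfies

$$\mathrm{EI}(S_g)\ge \mathrm{EI}(\pi)/\Gamma_K\quad\text{for every policy }\pi .$$

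It remains to bound $\Gamma_K$.

### 4.1. Guarantee against sequential search

For $t\in[0,1]$ put $h_K(t)=Kt-(K-1)t^{K/(K-1)}$. Let $\rho_K\in(1,2)$ be the unique solution of

$$\int_0^1\frac{dt}{\rho_K-1+h_K(t)}=1. \tag{2}$$

THEOREM 1. *For every $K\ge2$,*

$$\Gamma_K\le\min\Big\{\rho_K,\ 1.32+\frac{1.72}{K}\Big\}.$$

*The constants $\rho_K$ are less than $1.44$ and decrease to Kertz's constant $\beta\approx1.3415$. In particular, the greedy batch earns more than $69\%$ of the expected improvement of the best policy, and more than $75\%$ when $K\ge130$.*

The proof uses the following notion. A finite adapted sequence $Z_1,\dots,Z_N\ge0$ is *$K$-fine* if there are constants $\delta_k$ with

$$\mathbb E[Z_k\mid\mathcal F_{k-1}]\le\delta_k\le\frac1K,\qquad \sum_k\delta_k\le1 .$$

Write $Z=\max_kZ_k$ and $P(z)=\mathbb P(Z>z)$. For $\rho>1$ let $\Phi_\rho(p)=-\ln(1-p/\rho)$. We call $\rho$ *admissible* if every $K$-fine sequence satisfies

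$$\int_0^\infty\Phi_\rho(P(z))\,dz\le1. \tag{3}$$

Lemma 1 reduces the theorem to (3). Lemmas 2 and 3 supply admissible constants.

LEMMA 1. *If $\rho$ is admissible, then $\Gamma_K\le\rho$.*

LEMMA 2. *The constant $\rho_K$ is admissible.*

LEMMA 3. *The constant $1.32\,(1+1.3/K)$ is admissible.*

*Proof of Theorem 1.* The bound on $\Gamma_K$ follows from the lemmas. With $u=1/(K-1)$ we have $h_K(t)=t+t(1-t^u)/u$, which increases with $K$ to $t(1-\ln t)$. So $\rho_K$ decreases to the solution of

$$\int_0^1\frac{dt}{\beta-1+t(1-\ln t)}=1,$$

which is the equation defining Kertz's constant. For $K=2$, the integral in (2) evaluated at $1.44$ equals $(\ln 11)/2.4<1$. Thus $\rho_2<1.44$. Finally, $1.32+1.72/130<4/3$. □

*Proof of Lemma 1.* We may assume $n\ge K$, by adding zero variables. We may also assume that the $X_i$ take finitely many values. Indeed, rounding $X_i$ down to $\tilde X_i$ changes either side of (1) by an amount that vanishes with $\sum_i\mathbb E(X_i-\tilde X_i)$, and a policy can simulate the discarded information privately. On a finite support, both optimal values are continuous in the probabilities. So we may assume that each distribution function $F_i$ lies strictly between $0$ and $1$ on a common interval $[0,\bar v)$ and equals $1$ afterwards.

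*Step 1: a balanced fractional batch.* Let $\mathcal X=\{\xi\in[0,1]^n:\sum_i\xi_i=K\}$. For $(\xi,\sigma)\in\mathcal X\times[0,1]^n$ and $v\ge0$, define

$$\lambda(v)=-\sum_i\sigma_i\ln F_i(v),\qquad q(v)=\sum_i\xi_i\big(1-F_i(v)^{1-\sigma_i}\big),$$

$$G(v)=\int_0^ve^{-\lambda(u)-q(u)}\,du,\qquad c_i(s)=\int_0^\infty\big(1-F_i^{1-s}\big)\,dG\quad(0\le s\le1).$$

Each $c_i$ decreases strictly and continuously from $c_i(0)>0$ to $c_i(1)=0$. Let $\kappa>0$ be the $K$-th largest of the numbers $c_i(0)$.

Map $(\xi,\sigma)$ to the set of pairs $(\xi',\sigma')$ in which $\xi'$ maximizes $\sum_i\xi'_ic_i(0)$ over $\mathcal X$, and $\sigma_i'$ solves $c_i(\sigma'_i)=\min\{c_i(0),\kappa\}$. This correspondence has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point, which we use from now on.

At the fixed point, $c_i(0)>\kappa$ forces $\xi_i=1$, and $c_i(0)<\kappa$ forces $\xi_i=0$. Therefore

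$$\sigma_i>0\Rightarrow\xi_i=1,\qquad c_i(\sigma_i)\le\kappa,\qquad \int q\,dG=\sum_i\xi_ic_i(\sigma_i)=K\kappa. \tag{4}$$

*Step 2: the value of the best batch.* Denote this value by $B$. The function

$$\xi\mapsto\int_0^\infty\Big[1-\prod_i\big(1-\xi_i(1-F_i(v))\big)\Big]dv$$

is convex along every direction $e_i-e_j$. So two fractional coordinates can be moved, without decreasing the function, until one becomes integral. At an integral point the function is the value of a batch. Hence it is at most $B$ throughout $\mathcal X$.

At our fixed point, the $i$-th factor of the product is at most

$$F_i^{\sigma_i}\exp\big(-\xi_i(1-F_i^{1-\sigma_i})\big).$$

If $\sigma_i=0$, this is the inequality $1-a\le e^{-a}$. Otherwise $\xi_i=1$, the factor is $F_i^{\sigma_i}F_i^{1-\sigma_i}$, and we apply that inequality to its second part. It follows that

$$B\ge\int_0^\infty\big(1-e^{-\lambda-q}\big)\,dv. \tag{5}$$

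*Step 3: a policy yields a $K$-fine sequence.* Represent

$$X_i=\max\{X_i',X_{i,1},\dots,X_{i,K}\},$$

where all pieces are independent, $X_i'$ has distribution function $F_i^{1-\sigma_i}$, and each $X_{i,l}$ has distribution function $F_i^{\sigma_i/K}$.

Let $\mathcal F_0$ contain the private randomness of the policy. In step $l\le K$, reveal $(X_{i,l})_{i\le n}$ and put $W_l=G(\max_iX_{i,l})$. Its conditional mean is

$$\int(1-e^{-\lambda/K})\,dG\le\frac1K\int\lambda\,dG .$$

In step $K+k$, reveal $X'_{I_k}$, where $I_k$ is the $k$-th index chosen by the policy, and put $W_{K+k}=G(X'_{I_k})$. If the policy has stopped, put $W_{K+k}=0$. The index $I_k$ is determined by earlier steps and has not been chosen before. So the conditional mean of $W_{K+k}$ is at most $\kappa$, by (4).

Set

$$T=\int\lambda\,dG+K\kappa=\int(\lambda+q)\,dG .$$

Then $(W_k/T)_{k\le2K}$ is $K$-fine, and $G(Y_\pi)\le\max_kW_k$. With $R(z)=\mathbb P(G(Y_\pi)>z)$, admissibility gives

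$$\int_0^\infty\Phi_\rho(R(z))\,dz\le T. \tag{6}$$

*Step 4: comparison.* Change variables to $z=G(v)$ and write $w(z)=dv/dz=e^{\lambda+q}$. Then

$$\mathbb EY_\pi=\int wR\,dz,\qquad B\ge\int(w-1)\,dz,\qquad T=\int\ln w\,dz,$$

where the middle inequality is (5). Using $1-a\le-\ln a$ and then (6),

$$\frac{\mathbb EY_\pi}{\rho}-B\le\int\Big[1-w\Big(1-\frac R\rho\Big)\Big]dz\le\int\big[\Phi_\rho(R)-\ln w\big]dz\le0.\qquad\square$$

The next two proofs use an elementary fact. If $U:(0,\infty)\to[0,\bar U]$ is nonincreasing, $\psi$ is integrable, and $\int_0^s\psi\le\varepsilon$ for all $s\ge0$, then

$$\int_0^\infty U\psi\le\bar U\varepsilon. \tag{7}$$

To see this, write $U$ as the integral of the indicators of its upper level sets.

*Proof of Lemma 2.* Fix $s>0$. Since

$$(1-Z/s)^+\ge\prod_k(1-Z_k/s)^+,$$

successive conditioning gives $\mathbb E(1-Z/s)^+\ge\prod_k(1-\delta_k/s)^+$. If $s>1/K$, concavity gives $\ln(1-\delta_k/s)\ge K\delta_k\ln(1-1/(Ks))$. Consequently, for every $s>0$,

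$$\int_0^sP(z)\,dz=\mathbb E\min\{Z,s\}\le s-s\Big[\Big(1-\frac1{Ks}\Big)^+\Big]^K. \tag{8}$$

The right side equals $\int_0^sQ_K$, where

$$Q_K(z)=1-h_K(t(z)),\qquad t(z)=\Big[\Big(1-\frac1{Kz}\Big)^+\Big]^{K-1}.$$

Put $\Phi=\Phi_{\rho_K}$. By convexity, $\Phi(P)-\Phi(Q_K)\le\Phi'(P)(P-Q_K)$. The function $\Phi'(P(z))$ is positive, bounded and nonincreasing. So (7) and (8) give $\int\Phi(P)\le\int\Phi(Q_K)$.

We have $Q_K(z)=O(z^{-2})$, and $h_K'(t(z))=1/z$ for $z>1/K$. Integration by parts yields

$$\int_0^\infty\Phi(Q_K)\,dz=\int_{1/K}^\infty\frac{z\,h_K'(t(z))\,t'(z)}{\rho_K-1+h_K(t(z))}\,dz=\int_0^1\frac{dt}{\rho_K-1+h_K(t)}=1.\qquad\square$$

The proof of Lemma 2 treats each scale $s$ separately. Lemma 3 improves on it by requiring one sequence to serve several scales.

*Proof of Lemma 3.* Let $\alpha=1/1.32=25/33$ and $\Phi=\Phi_{1.32}$. Define

$$\chi(p)=\frac{\Phi(p)}p=\sum_{k\ge1}\frac{\alpha^k}{k}p^{k-1},\qquad Q(z)=1-e^{-1/z}\Big(1+\frac1z\Big).$$

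The function $\chi$ is increasing and convex, with $\chi(0)=\alpha$. The function $Q$ decreases from $1$ to $0$, and $\int_0^sQ=s(1-e^{-1/s})$.

*Step 1: a linear upper bound.* For $u\ge0$,

$$e^{-u}-[(1-u/K)^+]^K\le u^2e^{-u}/K.$$

For $u\le K$ this follows from $e^u(1-u/K)^K\ge(1-u^2/K^2)^K\ge1-u^2/K$. For $u>K$ it is immediate. Taking $u=1/s$ in (8), and using $ue^{-u}\le1/e$, we obtain

$$\int_0^s(P-Q)\le\frac1{eK}.$$

Next, $\Phi(P)=P\chi(Q)+U\cdot(P-Q)$, where

$$U=\sum_{k\ge2}\frac{\alpha^k}{k}\sum_{j=1}^{k-1}P^jQ^{k-1-j}.$$

The function $U$ is nonnegative and nonincreasing in $z$. It is at most $\alpha/(1-\alpha)+\ln(1-\alpha)<1.71$. By (7),

$$\int\Phi(P)\,dz\le\mathbb E\int_0^Z\chi(Q(z))\,dz+\frac{0.63}K. \tag{9}$$

*Step 2: a polygonal majorant.* Let $(u_0,\dots,u_4)=(\infty,2,\tfrac32,1,0)$ and $p_j=1-e^{-u_j}(1+u_j)$, so that $p_0=1$ and $p_4=0$. The formula for $\int_0^sQ$ gives $\int_0^\infty(Q-p_j)^+=e^{-u_j}$. For $j=1,\dots,4$ put

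$$\varphi_j=\frac{(Q-p_j)^+-(Q-p_{j-1})^+}{p_{j-1}-p_j}\in[0,1],\qquad\int_0^\infty\varphi_j=\frac{e^{-u_j}-e^{-u_{j-1}}}{p_{j-1}-p_j}.$$

A convex function lies below its linear interpolant, so

$$\chi(Q)\le\alpha+\sum_{j=1}^4\big(\chi(p_{j-1})-\chi(p_j)\big)\varphi_j .$$

The table evaluates these quantities and fixes upper bounds $d_j$ and $z_j$ for them.

| $j$ | $\chi(p_{j-1})-\chi(p_j)$ | $d_j$ | $\int\varphi_j$ | $z_j$ | $m_j=\sum_{i\ge j}d_i$ |
|---|---|---|---|---|---|
| 1 | 0.41061 | 0.411 | 1/3 | 1/3 | 0.661 |
| 2 | 0.08388 | 0.084 | 0.57828 | 0.579 | 0.250 |
| 3 | 0.07724 | 0.078 | 0.81350 | 0.814 | 0.166 |
| 4 | 0.08776 | 0.088 | 2.39221 | 2.393 | 0.088 |

Since $\int_0^z\varphi_j\le\min\{z,z_j\}$,

$$\int_0^z\chi(Q)\le\alpha z+g(z),\qquad g(z):=\sum_{j=1}^4d_j\min\{z,z_j\}. \tag{10}$$

With $z_0=0$, the concave function $g$ has slope $m_j$ on $(z_{j-1},z_j)$ and is constant after $z_4$. Moreover,

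$$g(\infty)-g(z_1)=\sum_jd_j(z_j-z_1)<0.24<\alpha z_1. \tag{11}$$

*Step 3: reduction to the first positive term.* If $Z_k\ge z_1$, put $Z_k'=Z_k$. Otherwise, using a fresh random number, put $Z_k'=z_1$ with probability $Z_k/z_1$, and $Z_k'=0$ with the remaining probability. The new sequence is $K$-fine for the enlarged filtration, with the same $\delta_k$.

Let $Z'=\max_kZ_k'$. If $Z\ge z_1$, then $Z'=Z$. If $Z<z_1$, then given the original sequence, $Z'=z_1$ with probability at least $Z/z_1$. Because $g$ is linear on $[0,z_1]$,

$$\mathbb E[\alpha Z+g(Z)]\le\mathbb E[\alpha Z'+g(Z')].$$

Let $V$ be the first positive term of the new sequence, or $0$ if there is none. On every sample path,

$$\alpha Z'+g(Z')\le\alpha\sum_kZ_k'+g(V).$$

This is clear if $V=Z'$. Otherwise $V\ge z_1$ and $\sum_kZ_k'\ge Z'+z_1$, and it follows from (11). Hence

$$\mathbb E[\alpha Z+g(Z)]\le\alpha+\mathbb Eg(V). \tag{12}$$

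*Step 4: bounding the first positive term.* Put $\eta=0.097$ and, for $c\ge0$,

$$r(c)=\max\Big\{\eta,\ \max_{1\le j\le4}\frac{g(z_j)-c}{z_j}\Big\}.$$

The function $r$ is nonincreasing, $r(0)=m_1$, and $g(z)\le c+r(c)z$ for all $z\ge0$.

Define $c_N=0$ and $c_{k-1}=c_k+\delta_kr(c_k)$. Then

$$\mathbb E\big[g(Z_k')\mathbb 1_{Z_k'>0}+c_k\mathbb 1_{Z_k'=0}\mid\mathcal F_{k-1}\big]\le c_{k-1},$$

so backward induction gives $\mathbb Eg(V)\le c_0$.

Let $J=\int_0^\infty(1-\eta/r(c))\,dc$. Since $r\ge\eta$ and $r$ is nonincreasing,

$$\begin{aligned}c_0&\le J+\int_0^{c_0}\frac{\eta\,dc}{r(c)}\le J+\sum_k\eta\delta_k\frac{r(c_k)}{r(c_{k-1})}\\&\le J+\sum_k\delta_k\big[\eta+r(c_k)-r(c_{k-1})\big]\le J+\eta+\frac{m_1}{K}.\end{aligned}$$

While $r$ exceeds $\eta$ and lies between $m_{j+1}$ and $m_j$, its maximum is attained at $z_j$, so $dc=-z_j\,dr$. As $m_4<\eta<m_3$, we get

$$\begin{aligned}J&=\sum_{j=1}^3(z_j-z_{j-1})\Big(m_j-\eta-\eta\ln\frac{m_j}{\eta}\Big)\\&<0.12596+0.01503+0.00397<0.145.\end{aligned}$$

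Thus $\mathbb Eg(V)\le0.242+0.661/K$, and $0.242<8/33=1-\alpha$.

Combining this with (9), (10) and (12) gives $\int\Phi(P)\le\gamma$, where $\gamma=1+1.3/K$. By convexity, $\Phi_{1.32\gamma}(p)=\Phi(p/\gamma)\le\Phi(p)/\gamma$. So $1.32\gamma$ is admissible. □

### 4.2. Probability of Improvement

For one fixed target, adaptivity gains nothing under independent labels. Tests of exemplars with $f(x)\ge b$ are useless. After discarding them, a deterministic policy succeeds exactly when the set it would test on seeing only negatives contains a positive.

A policy can still gain by pursuing several targets together. The next result shows that one randomized batch follows its whole distribution of outcomes.

PROPOSITION 1. *For every policy $\pi$ there is a random batch $S$, drawn independently of the labels, such that*

$$\mathrm{PI}_b(S)\ge\mathrm{PI}_b(\pi)/\Gamma_K\quad\text{for all }b .$$

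*Proof of Proposition 1.* Since $E$ is finite, it suffices to consider finitely many targets $b_1,\dots,b_m$. Given weights $a_j\ge0$ summing to one, put

$$X_x=y(x)\sum_ja_j\mathbb 1_{f(x)<b_j}.$$

Then $\max_{x\in S}X_x=\sum_ja_j\mathbb 1_{f^*(S)<b_j}$. By (1), some batch satisfies

$$\sum_ja_j\big[\mathrm{PI}_{b_j}(S)-\mathrm{PI}_{b_j}(\pi)/\Gamma_K\big]\ge0 .$$

The minimax theorem for finite games gives a distribution over batches under which every bracket has nonnegative mean. □

### 4.3. Expected Improvement

Wang, Yang and Frazier group amino acids into classes, so many peptides share a length and a predicted probability. This structure gives a better bound for small $K$, and it explains the appearance of Kertz's constant. Call an instance *replicated* if every distribution among the $X_i$ occurs at least $K$ times.

Let $a_K$ be the least constant such that the expected maximum of $K$ i.i.d. nonnegative variables is at most $a_K$ times their optimal stopping value. It is known that $a_2=4-2\sqrt2$ and $a_K\le\beta$ (Hill and Kertz 1982, Kertz 1986, Correa et al. 2021).

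PROPOSITION 2. *On replicated instances, $\mathrm{EI}(\pi)\le a_K\,\mathrm{EI}(S_g)$ for every policy. For $K=2$ the constant is best possible.*

*Proof of Proposition 2.* The function $r(v)=\max_i\mathbb E(X_i-v)^+$ on $[0,\infty)$ is convex, has slopes in $[-1,0]$, and tends to zero. So $r(v)=\mathbb E(\bar X-v)^+$ for some $\bar X\ge0$. It follows that $\mathbb E\phi(X_i)\le\mathbb E\phi(\bar X)$ for every nondecreasing convex $\phi$.

For independent copies $\bar X_l$, each function $v\mapsto\mathbb E\max\{v,\bar X_1,\dots,\bar X_k\}$ is nondecreasing and convex. Induction on the number of remaining tests therefore gives

$$\mathbb EY_\pi\le\mathbb E\max_{l\le K}\bar X_l\le a_Kv_K ,$$

where $v_0=0$ and $v_k=v_{k-1}+r(v_{k-1})$ is the optimal stopping value for $k$ copies.

Build a batch by choosing, at step $k$, an unused variable that attains $r(v_{k-1})$. Replication makes this possible. By Jensen's inequality and induction, the expected maximum of the first $k$ choices is at least $v_k$. This proves the bound.

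For $K=2$, let $p=2-\sqrt2$. Take one type with improvement $1$ and probability $p$, and another with improvement $M$ and probability $p(1-p)/M$. As $M\to\infty$, the value of the best batch tends to $p(2-p)$. Consider the policy that tests the first type, repeats that type after a failure, and switches after a success. Its value tends to $p(2-p)+p^2(1-p)$. The ratio is $4-2\sqrt2$. □

## 5. Performance and Its Limits

### 5.1. Independent labels.

Theorem 1 is nearly tight for large batches, even with binary labels and two costs.

THEOREM 2. *There are replicated instances with independent labels and two distinct costs for which, as $K\to\infty$,*

$$\frac{\max_\pi\mathrm{EI}(\pi)}{\max_{|S|\le K}\mathrm{EI}(S)}\ge\frac{4-2e^{-2}}{4-\ln3}-o(1).$$

*Hence $1.285<\liminf_K\Gamma_K\le\limsup_K\Gamma_K\le1.32$.*

*Proof of Theorem 2.* Take $K$ long exemplars, each with improvement $1$ and probability $2/K$. Take $K$ short exemplars, each with improvement $K$ and probability $2/(3K^2)$.

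A batch containing $sK$ long exemplars has value at most

$$1-(1-2/K)^{sK}+\tfrac23(1-s)=1-e^{-2s}+\tfrac23(1-s)+o(1),$$

uniformly in $s\in[0,1]$. The limit is largest when $e^{-2s}=1/3$, where it equals $(4-\ln3)/3$.

Now test long exemplars until one is positive, and short ones afterwards. A long exemplar is found with probability $p_K=1-(1-2/K)^K$, and the expected number of short tests is $K(1-p_K/2)$. Each short test yields the first short positive with probability at least $\frac{2}{3K^2}\big(1-\frac2{3K}\big)$, and this adds $K-1$ to the improvement. The value of the policy is therefore at least

$$p_K+\tfrac23(1-p_K/2)-o(1)=\frac{4-2e^{-2}}3-o(1).\qquad\square$$

### 5.2. Dependent labels.

If $\theta$ is uncertain, labels carry information about one another. Mild uncertainty has a mild effect. Suppose that labels are independent given $\theta$, with $p(x)\le\mathbb P(y(x)=1\mid\theta)\le Cp(x)$ for all $x$ and $\theta$. Revealing $\theta$ to the policy can only help it. Keeping each positive with probability $1/C$ shows that the conditional value of any batch is at most $C$ times its value under $p$. So the greedy batch for $p$ earns at least $\mathrm{EI}(\pi)/(C\,\Gamma_K)$.

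Without such a restriction there is no constant bound. Call a policy *improving* if it tests only exemplars whose cost is below both $b$ and the cost of every positive found so far. Applying either criterion one test at a time, with the target updated, gives such a policy. Its worst-case advantage is given by the count familiar from the egg-dropping problem.

PROPOSITION 3. *Suppose that at most $m$ distinct costs lie below $b$. For any joint distribution of labels and any improving policy,*

$$\mathrm{EI}(\pi)\le\frac{N}{K}\max_{|S|\le K}\mathrm{EI}(S),\qquad N=\sum_{j=1}^m\binom Kj .$$

*The factor $N/K$ is best possible.*

*Proof of Proposition 3.* We may take $\pi$ to be deterministic. Before any test, it has seen at most $K-1$ labels, of which at most $m-1$ are positive. There are $\sum_{k<K}\sum_{j<m}\binom kj=N$ such histories. So all its tests lie in a fixed set of at most $N$ exemplars. A uniformly random $K$-subset of that set, or the whole set if it is smaller, contains the best positive member with probability at least $K/N$. This proves the bound.

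For tightness, let the exemplars be the nonempty sets $I\subseteq\{1,\dots,K\}$ with $|I|\le m$, and give $I$ the improvement $M^{|I|}$. Draw a hidden exemplar $H$ with probability $cM^{-|H|}$, where $c$ is a normalizing constant. Let $I$ be positive exactly when $I=H\cap\{1,\dots,\max I\}$.

Each exemplar has expected improvement $c(1+O(1/M))$, so each batch has value at most $cK(1+O(1/M))$. Now start with $I=\emptyset$. At step $k$, if $|I|<m$, test $I\cup\{k\}$ and adopt it if it is positive. This improving policy always finds $H$, and so earns $cN$. Let $M\to\infty$. □

## 6. Conclusion

With independent labels and a budget of a few hundred tests, one greedy batch obtains more than three quarters of the expected improvement available to fully sequential search. As the budget grows, no batch rule can guarantee more than $77.8\%$. The same proof lowers the bound on the adaptivity gap of ProbeMax from $e/(e-1)$ to $1.44$ for every budget, and to $1.32$ in the limit. We have not determined the exact asymptotic gap, which lies between $1.285$ and $1.32$. The gap under the full Dirichlet posterior of the Naive Bayes model also remains open.

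## References

Ageev, A. A. and Sviridenko, M. I. (2004). Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *Journal of Combinatorial Optimization*, 8:307–328.

Asadpour, A. and Nazerzadeh, H. (2016). Maximizing stochastic monotone submodular functions. *Management Science*, 62(8):2374–2391.

Chade, H. and Smith, L. (2006). Simultaneous search. *Econometrica*, 74(5):1293–1307.

Correa, J., Foncea, P., Hoeksma, R., Oosterwijk, T., and Vredeveld, T. (2021). Posted price mechanisms and optimal threshold strategies for random arrivals. *Mathematics of Operations Research*, 46(4):1452–1478.

Epstein, B. and Ma, W. (2024). Selection and ordering policies for hiring pipelines via linear programming. *Operations Research*, 72(5).

Fu, H., Li, J., and Xu, P. (2018). A PTAS for a class of stochastic dynamic programs. *Proceedings of ICALP*.

Gallego, G. and Segev, D. (2022). A constructive prophet inequality approach to the adaptive ProbeMax problem. Preprint.

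Hardy, G. H., Littlewood, J. E., and Pólya, G. (1952). *Inequalities*, second edition. Cambridge University Press.

Hill, T. P. and Kertz, R. P. (1982). Comparisons of stop rule and supremum expectations of i.i.d. random variables. *Annals of Probability*, 10(2):336–345.

Jiang, S., Malkomes, G., Abbott, M., Moseley, B., and Garnett, R. (2018). Efficient nonmyopic batch active search. *Advances in Neural Information Processing Systems*, 31.

Kertz, R. P. (1986). Stop rule and supremum expectations of i.i.d. random variables: a complete comparison by conjugate duality. *Journal of Multivariate Analysis*, 19(1):88–112.

Liu, A., Paes Leme, R., Pál, M., Schneider, J., and Sivan, B. (2021). Variable decomposition for prophet inequalities and optimal ordering. *Proceedings of the ACM Conference on Economics and Computation*.

Mehta, A., Nadav, U., Psomas, A., and Rubinstein, A. (2020). Hitting the high notes: subset selection for maximizing expected order statistics. arXiv:2012.07935.

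Segev, D. and Singla, S. (2021). Efficient approximation schemes for stochastic probing and prophet problems. *Proceedings of the ACM Conference on Economics and Computation*. Extended version: arXiv:2007.13121.

Tallorin, L., Wang, J., Kim, W. E., et al. (2018). Discovering de novo peptide substrates for enzymes using machine learning. *Nature Communications*, 9:5253.

Wang, J., Yang, P., and Frazier, P. I. Bayesian active learning for finding maximally-valued exemplars. Manuscript, Cornell University.
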